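# Near-Optimal Welfare in a Data Marketplace for Mean Estimation with Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a marketplace in which buyers want to estimate the mean of a normal distribution, and a broker obtains samples for them from contributors who may shirk or fabricate. When the broker knows the sampling costs, Chen, Clinton and Kandasamy gave a budget-balanced, individually rational and incentive-compatible mechanism with welfare $\mathrm{OPT}-(c_{(2)}-c_{(1)})$. Here $\mathrm{OPT}$ is the optimum with non-strategic contributors, and $c_{(1)}\le c_{(2)}$ are the two lowest costs. They left private costs open. We handle private costs in a known interval and also improve the guarantee: for any $\varepsilon>0$, the same constraints can be met exactly with welfare at least $\mathrm{OPT}-\min\{\varepsilon,\,c_{(2)}-c_{(1)}\}$. The mechanism uses rare secret audits, to which the earlier welfare upper bound does not extend. We then determine how large the transfers must be. With $B$ buyers, a cost interval of ratio $\kappa\ge2$, and transfers bounded by $L$, the optimal worst-case welfare loss is $\Theta(\min\{B,\kappa B^2/L\})$, provided the least possible cost is at most $B/4$. The lower bound holds even when costs are known.

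## 1 INTRODUCTION

A broker who commissions data usually knows neither what it costs to produce nor whether it was really produced. A contributor can exploit both gaps at once. She may underbid to win an order, collect part of it, and invent the remainder.

Chen, Clinton and Kandasamy [8] addressed the second gap for normal mean estimation. Their broker knows the costs. He buys one point from the second-cheapest contributor and the rest from the cheapest, and penalizes both for the squared difference between their sample means. Their main theorem [8, Theorem 4.1] shows that this satisfies four market constraints with welfare $\mathrm{OPT}-(c_{(2)}-c_{(1)})$. They also state a matching upper bound, and pose the case of unknown costs as an open problem.

Their penalty relies on the true costs. If it were computed from reports, a contributor with cost $c$ who reported $b$ and was asked for $N$ points would collect about $N\sqrt{b/c}$. Moreover, the loss $c_{(2)}-c_{(1)}$ can consume all gains from trade when only one contributor is cheap.

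### 1.1 Summary of Contributions

**Problem Formalism.** In §2 we add a cost-reporting step to the model of [8]. Costs lie in a known interval $[\underline c,\overline c]$, with no prior, and $\kappa=\overline c/\underline c$. We retain budget balance (BB), individual rationality for contributors and buyers (IRC, IRB), and incentive compatibility for contributors (ICC). ICC now covers joint deviations in the cost report, the amount collected and the data submitted.

**Impossibility Results.** In §3 we prove three limits. Welfare exactly $\mathrm{OPT}$ is unattainable when $c_{(1)}<c_{(2)}$ and $\mathrm{OPT}>0$. With private costs, deterministic delegation can be forced to zero welfare. Finally, if payments are bounded by $L$, inducing a contributor of cost $c$ to collect $x$ points on average requires at least $cx^2/(4L)$ points on average from the others.

**Mechanism Design.** In §4 we obtain welfare $\mathrm{OPT}-\min\{\varepsilon,c_{(2)}-c_{(1)}\}$ with private costs. This is at least the known-cost guarantee of [8] on every instance where that guarantee applies, and is strictly better when $c_{(2)}-c_{(1)}>\varepsilon$. In §5 a second mechanism attains the optimal worst-case loss under bounded transfers, up to a universal constant.

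*Key algorithmic insights and analysis.* A contributor sees only her own request, so the second data source need be used only occasionally. The definitions in [8] allow such randomization. However, the proof of their upper bound [8, Theorem 3.2] treats the collected amounts as fixed integers, and our result shows that the bound fails for random requests.

With private costs, the audits must also withstand joint deviations and be financed from the buyers' payments. To do this with small transfers, we construct a pass/fail test of weight $O(B)$ under which no joint deviation beats the efficient choice (Lemma 3). For the lower bound, we show that the expected value of any bounded payment has limited curvature in the unknown mean. A minimax argument turns this into a profitable way to under-collect.

### 1.2 Related Work

**Incentivizing Data Collection.** Cai et al. [5] induce effort by comparing reports when the agents' effort–accuracy curves are known. Private costs are treated in [9, 21] for data that agents do not falsify. Hu et al. [14] design procurement auctions with private costs and private but exogenous quality. Their sellers do not choose a hidden sample size, and truthfulness is approximate when quality is private. The principals in [1, 2] have a test set or can inspect records directly, whereas our broker has no trusted data.

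**Incentivizing Truthful Data Reporting.** Checking one report against another is the basis of peer prediction [16], and was applied to collaborative normal mean estimation in [10]. Clinton et al. [11] go beyond normal data using two-sample statistics, with a Bayesian application to marketplaces. The closest work to ours is [8].

**Moral Hazard.** Several of our ingredients are classical. Rare secret monitoring as a route to near-efficiency is developed by Rahman [19] and Rahman and Obara [20]. Trading audit frequency against stakes goes back to Becker [4]; see [3] for a recent use in peer prediction. Large penalties on tail events are due to Mirrlees [17], and cutoff contracts for information acquisition are studied by Wu [23].

**Auctions.** We use VCG payments [13] over a restricted set of lotteries [12], and a second-score auction [7]. Implementing a reward schedule through a menu of contracts on a noisy signal follows [6, 15]. Theorem 2 is a budget-deficit argument in the spirit of [18]. Our contributions are the exact implementation under the market constraints and the tight trade-off between welfare and transfer size.

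## 2 PROBLEM SET UP

### 2.1 Description of the Marketplace

There are $k\ge2$ strategic contributors, $B$ non-strategic buyers, and a trusted broker. Samples come from $\mathcal N(\mu,\sigma^2)$, with $\sigma$ known and $\mu\in\mathbb R$ unknown to everyone. Contributor $i$ has a private cost $c_i\in[\underline c,\overline c]$ per sample, where $\underline c>0$. We write $c_{(1)}\le c_{(2)}$ for the two smallest costs, and $\mathbb N=\{0,1,\dots\}$.

**Interaction Protocol.** The broker publishes a mechanism $M$, after which:

1. Each contributor reports a cost $b_i\in[\underline c,\overline c]$.
2. Using the reports and his private coins, the broker sends each contributor a request $N_i\in\mathbb N$. She sees only her own request.
3. She collects any number $n_i$ of samples, at cost $c_in_i$, and submits any finite dataset $X_i$.
4. The broker gives each buyer $j$ a random subset $Y_j$ of the pooled submissions, of a size he chooses. He charges prices $p_j$ and makes payments $\pi_i$.

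Steps 2–4 are those of [8]. As there, realized prices and payments may be negative. All rules are measurable, and transfers are integrable when contributors follow the broker's instructions.

**Contributors.** A strategy specifies, possibly at random, a report, an amount to collect for each request, and a submission for each request and collected dataset. A contributor is *well-behaved* if she reports $c_i$, collects $N_i$ points and submits them unchanged. Her utility is
$$u_i=\inf_{\mu\in\mathbb R}\mathbb E_\mu[\pi_i-c_in_i].$$

**Buyers.** Buyer $j$ uses the sample mean $\widehat\mu(Y_j)$. She has a publicly known, non-increasing valuation $v_j^{\rm e}:\mathbb R_+\to[0,1]$ for her error, and an empty dataset is worth $0$. Her value and utility are
$$v_j^{\rm B}=\inf_\mu\mathbb E_\mu\big[v_j^{\rm e}(|\widehat\mu(Y_j)-\mu|)\big],\qquad u_j^{\rm B}=v_j^{\rm B}-\sup_\mu\mathbb E_\mu[p_j].$$
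Let $\xi\sim\mathcal N(0,1)$. Her value for $n$ clean points is $v_j(n)=\mathbb E[v_j^{\rm e}(\sigma|\xi|/\sqrt n)]$. We use this formula for all real $n>0$ and set $v_j(0)=0$. Write $V=\sum_jv_j\le B$. We assume $V(1)>0$, since otherwise $V\equiv0$.

### 2.2 The Mechanism Design Problem

**Market Constraints.** For every cost vector we require the following.

1. *BB:* $\sum_i\pi_i=\sum_jp_j$ for all reports, submissions and coins.
2. *IRC:* $u_i\ge0$ for all $i$ when everyone is well-behaved.
3. *ICC:* If the others are well-behaved, no strategy gives $i$ more utility than being well-behaved.
4. *IRB:* $u_j^{\rm B}\ge0$ for all $j$ when everyone is well-behaved.

Thus good behavior must be a Nash equilibrium even if contributors know one another's costs. We call $M$ *$L$-bounded* if every price and payment always lies in $[-L,L]$.

**Efficiency.** With well-behaved contributors, the welfare is $W(M,c)=\sum_jv_j^{\rm B}-\sum_ic_i\mathbb E[N_i]$. The baseline is
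$$\mathrm{OPT}=S(c_{(1)}),\qquad\text{where}\quad S(c)=\max_{n\in\mathbb N}\{V(n)-cn\}.$$
The function $S$ is non-negative and non-increasing. Let $N^\star(c)\le B/c$ be the largest maximizer, and let $N^{\rm OPT}=N^\star(c_{(1)})$. The mechanism of [8] splits the work between two contributors, so it presupposes $N^{\rm OPT}\ge2$.

## 3 IMPOSSIBILITY RESULTS

The following theorems explain why our mechanisms lose some welfare, why they randomize, and why their transfers grow as the loss shrinks. They are proved in Appendix D. Theorems 1 and 3 hold even if the broker knows the costs.

**Theorem 1.** *If $M$ satisfies ICC, $c_{(1)}<c_{(2)}$ and $\mathrm{OPT}>0$, then $W(M,c)<\mathrm{OPT}$.*

**Theorem 2.** *Suppose $\overline c>B$ and $S(\underline c)>0$. Let $M$ satisfy BB, IRC, ICC and IRB, with requests that are deterministic functions of the reports. Then there is a cost vector with $W(M,c)=0$ and $\mathrm{OPT}-(c_{(2)}-c_{(1)})=\mathrm{OPT}/3>0$.*

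**Theorem 3.** *Let $M$ be $L$-bounded and satisfy ICC. For every cost vector and every contributor $i$, the requests under truthful reports satisfy*
$$\mathbb E\Big[\sum_{\ell\ne i}N_\ell\Big]\ \ge\ \frac{c_i\,(\mathbb E N_i)^2}{4L}.\tag{1}$$
*If $\kappa\ge2$ and $B\ge4\underline c$, there are valuations and costs on which every such mechanism has*
$$\mathrm{OPT}-W(M,c)\ \ge\ \min\Big\{\frac B{64},\ \frac{\kappa B^2}{2^{15}L}\Big\}.$$

## 4 METHODS AND ANALYSIS

Our mechanism, Algorithm 1, runs an auction over *plans* and enforces the chosen plan with pass/fail tests.

**Tests.** Define
$$\psi(x)=\Pr(\xi^2\le x),\qquad h_m(n)=\frac{nm}{n+m}.$$
Both are increasing and concave on $\mathbb R_+$. Let $T_R(i,\ell)=1$ if $|X_i|=N_i\ge1$, the dataset $X_\ell$ is non-empty, and
$$(\widehat\mu(X_i)-\widehat\mu(X_\ell))^2\le R\sigma^2 .$$
Otherwise let $T_R(i,\ell)=0$. Well-behaved contributors with positive requests $N$ and $m$ pass with probability $\psi(Rh_m(N))$. For integers $N,m\ge1$, the *steep test* has parameters
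$$R=\frac{2\log(1+\kappa)}{h_m(N)-h_m(N-1)},\qquad w=\frac{\overline c}{\psi(Rh_m(N))-\psi(Rh_m(N-1))}.\tag{2}$$

**Plans.** Given $\varepsilon>0$, set the fee $f=\min\{\varepsilon/2,\,V(1)/21,\,\overline c\}$ and the audit probability $q=f/\overline c$. There are three kinds of plan, each with a size $N\le\lceil B/\underline c\rceil$. Contributors not mentioned in a plan are asked for nothing.

| Plan | Requests | Value |
|---|---|---|
| Empty, $N=0$ | none | $0$ |
| Solo $(i,N)$, $N\ge1$ | $N$ points from $i$; with probability $q$, one point from the cyclically next contributor | $V(N)-f$ |
| Pair $(i,i',N)$, $i\ne i'$, $N\ge2$ | $N-1$ points from $i$ and one from $i'$ | $V(N)$ |

Let $x_i$ be the expected request to $i$ under a plan. The plan's *score* at reports $b$ is its value minus $\sum_ib_ix_i$. Let $F(b)$ be the largest score.

**Payments.** Contributor $i$ receives
$$\pi_i=b_iN_i+F(b)-F(\overline c,b_{-i})+\frac{w}{\alpha_i}\Big(T_R(i,\ell)-\psi\big(Rh_{N_\ell}(N_i)\big)\Big).\tag{3}$$
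The last term is present only when $i$ and another contributor $\ell$ both have positive requests. In that case $(R,w)$ is given by (2) with $(N,m)=(N_i,N_\ell)$. We set $\alpha_i=q$ for the main contributor of a solo plan, and $\alpha_i=1$ otherwise.

> **Algorithm 1**
> 1. Receive the reports $b$. Choose a plan of score $F(b)$, breaking ties by a fixed rule. Let $N$ be its size.
> 2. Draw the requests and send them privately.
> 3. Give each buyer $N$ random points from the submissions, or all of them if there are fewer.
> 4. Pay the contributors according to (3).
> 5. Charge $p_j=\frac{v_j(N)}{V(N)}\sum_i\pi_i$, or $p_j=0$ under the empty plan.

**Design Choices.** A solo plan is nearly efficient however expensive the auditor is. Its fee is withheld from the main contributor's surplus and covers the auditor's information rent. Pair plans are the allocations of [8], and including them preserves that guarantee when the two lowest costs are close. VCG payments for two indispensable contributors can exceed the revenue, as in Theorem 2. Here neither is indispensable, because each could run a solo plan.

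The next theorem is our main result. Its proof is in Appendices B and C.

**Theorem 4.** *For every $\varepsilon>0$, Algorithm 1 satisfies BB, IRC, ICC and IRB with private costs. For every cost vector, $W(M,c)\ge\mathrm{OPT}-\varepsilon$. Whenever $N^{\rm OPT}\ge2$,*
$$W(M,c)\ \ge\ \mathrm{OPT}-\min\{\varepsilon,\ c_{(2)}-c_{(1)}\}.$$

**Discussion.** *1) Optimality:* By Theorems 1 and 4, $\mathrm{OPT}$ is the supremum of achievable welfare. It is not attained when $c_{(1)}<c_{(2)}$ and $\mathrm{OPT}>0$. *2) Signs:* In equilibrium, expected prices and payments are non-negative, as in [8]. *3) Size of transfers:* The weights in (2) can be enormous. For $m=1$ we have $w\ge\overline c(1+\kappa)^{N^2-1}$. We address this in §5.

### 4.1 Proof Sketch of ICC in Theorem 4

We remove the three parts of a deviation in reverse order.

**Step 1.** No submission does better on a test than the mean of the points actually collected.

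**Lemma 1.** *Let everyone except $i$ be well-behaved. Suppose $\pi_i=t+wT_R(i,\ell)$, where $t$, $w\ge0$, $R$ and $\ell\ne i$ are determined by the reports and the broker's coins. Suppose $t$ and $w$ are bounded, and the test term is absent unless $N_i,N_\ell\ge1$. Then every strategy of $i$ satisfies*
$$u_i\le\mathbb E\big[t+w\,\psi(Rh_{N_\ell}(n_i))-c_in_i\big].$$
*If $i$ is well-behaved, the right side is her expected payoff for every $\mu$.*

**Step 2.** Under the steep test, collecting the requested amount is optimal for all costs simultaneously.

**Lemma 2.** *Let $\Gamma(n)=w\psi(Rh_m(n))$ with $(R,w)$ from (2). Then $\Gamma(n)-\Gamma(N)\le c\,(n-N)$ for all $n\in\mathbb N$ and $c\in[\underline c,\overline c]$.*

**Step 3.** After any report, the contributor therefore does best by complying. What remains of (3) is a VCG payment, under which the true cost is an optimal report.

## 5 WELFARE MAXIMIZATION WITH BOUNDED TRANSFERS

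Steep tests enforce compliance even after a false report. This is more than ICC requires: it is enough that a false report followed by non-compliance be unprofitable. That can be arranged with weight $O(B)$, if the auditor collects enough points.

**Lemma 3 (Tangent test).** *Let $N,m$ be integers with $1\le N\le B/\underline c$ and $m\ge7\sqrt{NB/\underline c}$. There are $R>0$ and $0<w\le32B$ such that $\Gamma(n)=w\psi(Rh_m(n))$ satisfies*
$$V(N)+\Gamma(n)-\Gamma(N)-cn\ \le\ S(c)\qquad\text{for all }n\in\mathbb N,\ c\ge\underline c.$$

The auditor's cost is private too. We offer her a fixed prize $H=340\kappa B$ for passing a test, and request the amount she would choose herself.

**Lemma 4.** *Let $1\le N\le B/\underline c$ and $b\in[\underline c,\overline c]$. Let $m(b,N)$ be the smallest maximizer of $H\psi\big(\frac m{m+N}\big)-bm$ over $m\in\mathbb N$. Then $m(b,N)\ge7\sqrt{NB/\underline c}$.*

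The auditor is drawn independently of the reports, so nobody can misreport in order to obtain this role.

> **Algorithm 2** (input $q\in(0,1]$; fee $f=qH$)
> 1. Receive the reports $b$. With probability $1-q$ set $A=\varnothing$. Otherwise let the auditor $A$ be a uniformly random contributor.
> 2. Let $i$ have the lowest report among contributors other than $A$, with ties broken by index. If $S(b_i)<f$, set $N=0$ and stop, with no requests or transfers. Otherwise $i$ is the *supplier* and $N=N^\star(b_i)$.
> 3. Privately request $N$ points from $i$. If $A\neq\varnothing$, privately request $m=m(b_A,N)$ points from $A$.
> 4. Give each buyer $N$ random points from the submissions, or all of them if there are fewer.
> 5. Let $\tau=\max\big(\{f\}\cup\{S(b_\ell):\ell\ne i,A\}\big)$ and $\alpha=\Pr(A\ne\varnothing\mid i\text{ is the supplier})$. With $(R,w)$ from Lemma 3, pay
> $$\pi_i=V(N)-\tau+\mathbf 1\{A\ne\varnothing\}\frac w\alpha\Big(T_R(i,A)-\psi(Rh_m(N))\Big).$$
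> Pay the auditor, if there is one, $H\,T_{1/N}(A,i)$. Pay the others nothing.
> 6. Charge $p_j=\frac{\mathbb E[v_j(N)]}{\mathbb E[V(N)]}\sum_\ell\pi_\ell$.

The probability in line 5 and the expectations in line 6 are over $A$, with the reports held fixed.

**Theorem 5.** *Algorithm 2 satisfies BB, IRC, ICC and IRB with private costs. It is $(65B/q+H)$-bounded, and $W(M,c)\ge\mathrm{OPT}-q(B+H)$. Consequently, for every $L>0$ there is an $L$-bounded mechanism satisfying all four constraints such that, for every cost vector,*
$$\mathrm{OPT}-W(M,c)\ \le\ \min\Big\{B,\ \frac{45000\,\kappa B^2}{L}\Big\}.$$

The proofs are in Appendix E; we have not optimized the constants. For $\kappa\ge2$ and $B\ge4\underline c$, Theorems 3 and 5 show that the optimal worst-case loss is $\Theta(\min\{B,\kappa B^2/L\})$, whether costs are known or private. In particular, for small $\varepsilon$, a loss of $\varepsilon$ per buyer requires transfers of order exactly $\kappa B/\varepsilon$, with no further dependence on the number of samples traded.

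## 6 CONCLUSION AND DISCUSSION

With secret audits, the marketplace can come arbitrarily close to optimal welfare without knowing the contributors' costs. The remaining loss is governed by the size of the permitted transfers. In the worst case, private costs change it by only a constant factor.

Our mechanisms need a known cost interval and confidential requests. As in [8], contributors are risk-neutral, realized transfers may be negative, and the well-behaved equilibrium is not unique. We have treated welfare only. Envy-free profit maximization with private costs, and the sharp constant in Theorems 3 and 5, are left open.

## References

[1] N. Ananthakrishnan, S. Bates, M. I. Jordan, N. Haghtalab. Delegating data collection in decentralized machine learning. arXiv:2309.01837, 2023.

[2] P. D. Azar, S. Goldwasser, A. Moitra, J. C. Perdomo. Trust and verification in the new data economy. arXiv:2612.00331, 2026.

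[3] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

[4] G. S. Becker. Crime and punishment: an economic approach. *Journal of Political Economy*, 1968.

[5] Y. Cai, C. Daskalakis, C. Papadimitriou. Optimum statistical estimation with strategic data sources. *COLT*, 2015.

[6] B. Caillaud, R. Guesnerie, P. Rey. Noisy observation in adverse selection models. *Review of Economic Studies*, 1992.

[7] Y.-K. Che. Design competition through multidimensional auctions. *RAND Journal of Economics*, 1993.

[8] K. Chen, A. Clinton, K. Kandasamy. Incentivizing truthful submissions in a data marketplace for mean estimation. arXiv:2502.16052, 2025.

[9] Y. Chen, N. Immorlica, B. Lucier, V. Syrgkanis, J. Ziani. Optimal data acquisition for statistical estimation. *EC*, 2018.

[10] Y. Chen, X. Zhu, K. Kandasamy. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023.

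[11] A. Clinton, T. Zeng, Y. Chen, X. Zhu, K. Kandasamy. A Cramér–von Mises approach to incentivizing truthful data sharing. *NeurIPS*, 2025.

[12] S. Dobzinski, S. Dughmi. On the power of randomization in algorithmic mechanism design. *FOCS*, 2009.

[13] T. Groves. Incentives in teams. *Econometrica*, 1973.

[14] Y. Hu, M. J. Wainwright, S. Bates. Buying data of unknown quality: statistical information procurement auctions. arXiv:2604.08821, 2026.

[15] J.-J. Laffont, J. Tirole. Auctioning incentive contracts. *Journal of Political Economy*, 1987.

[16] N. Miller, P. Resnick, R. Zeckhauser. Eliciting informative feedback: the peer-prediction method. *Management Science*, 2005.

[17] J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 1999.

[18] R. B. Myerson, M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

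[19] D. Rahman. But who will monitor the monitor? *American Economic Review*, 2012.

[20] D. Rahman, I. Obara. Mediated partnerships. *Econometrica*, 2010.

[21] A. Roth, G. Schoenebeck. Conducting truthful surveys, cheaply. *EC*, 2012.

[22] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[23] F. Wu. Incentivizing information acquisition. arXiv:2410.13978, 2024.

## A REVIEW OF NORMAL MEAN ESTIMATION

**The function $\psi$.** We have $\psi'(x)=e^{-x/2}/\sqrt{2\pi x}$. It follows that $\psi(x)\le0.8\sqrt x$, that $\psi(nx)\le\sqrt n\,\psi(x)$ for $n\ge1$, and that
$$1-\psi(x+y)\le e^{-y/2}\big(1-\psi(x)\big)\qquad(x,y\ge0).\tag{4}$$
Also $\psi(1)>0.68$. Put $\chi(x)=x\psi'(x)$. This function has its maximum $\chi(1)=\psi'(1)\in(0.24,0.25)$ at $1$, and decreases to $0$ on $[1,\infty)$. The function $x^2\chi(x)$ is largest at $x=5$, where it is less than $2$.

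**Valuations.** Write $v_j^{\rm e}(e)=\int_0^1\mathbf 1\{v_j^{\rm e}(e)>t\}\,dt$. Each superlevel set is empty or an interval starting at $0$. Denote its length by $\sigma\sqrt\rho$, where $\rho\in[0,\infty]$. Summing over buyers gives a measure $\nu$ of mass $B$ on $[0,\infty]$ with
$$V(n)=\int\psi(\rho n)\,\nu(d\rho)\qquad(n>0).\tag{5}$$
Hence $V(n)\le\sqrt n\,V(1)$ for $n\ge1$. By dominated convergence, $V$ is continuously differentiable on $(0,\infty)$, and
$$nV'(n)=\int_{(0,\infty)}\chi(\rho n)\,\nu(d\rho)\le B.$$

**A diffuse prior.** We use the standard device of bounding an infimum over $\mu$ by an average. Draw $\mu\sim\mathcal N(0,\sigma^2/\delta)$. Let $U$ be computed from $n\ge0$ samples and independent randomness, and let $\bar Z$ be the mean of $m\ge1$ further samples.

Given the first $n$ samples and that randomness, $\mu$ is normal with variance $\sigma^2/(n+\delta)$, and $\bar Z$ is normal with variance $\sigma^2/h_m(n+\delta)$. Among intervals of a given length, the centered one has the greatest normal probability. Therefore
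$$\Pr\big((U-\mu)^2\le\rho\sigma^2\big)\le\psi(\rho(n+\delta)),\qquad \Pr\big((U-\bar Z)^2\le R\sigma^2\big)\le\psi(Rh_m(n+\delta)).\tag{6}$$

**Lemma 5.** *For any mechanism, if $i$ is a cheapest contributor, then*
$$W(M,c)\le\mathbb E\Big[V\Big(\sum_\ell N_\ell\Big)-\sum_\ell c_\ell N_\ell\Big]\le\mathrm{OPT}-(c_{(2)}-c_{(1)})\,\mathbb E\Big[\sum_{\ell\ne i}N_\ell\Big].$$

*Proof.* Bound $v_j^{\rm B}$ by its average under the prior. Condition on the requests, which are independent of $\mu$, and let $n$ be their sum. If $n=0$, the buyer's value is $0$. Otherwise, applying the first part of (6) to each superlevel set bounds her expected value by $v_j(n+\delta)$. Letting $\delta\to0$ and using bounded convergence gives the first inequality. The second follows from $V(n)-c_{(1)}n\le\mathrm{OPT}$. ∎

## B PROOF OF THEOREM 4

**(BB):** Under a non-empty plan, the buyers' shares sum to one. Under the empty plan, $0\le F(\overline c,b_{-i})\le F(b)=0$, so all transfers vanish.

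For the rest of this appendix, everyone is well-behaved.

**(IRC):** The test term has mean zero for every $\mu$. Since $F$ is non-increasing in each coordinate,
$$u_i=F(c)-F(\overline c,c_{-i})\ge0.\tag{7}$$

**(ICC):** See Appendix C.

**Efficiency:** Buyers receive $N$ i.i.d. points, so $W(M,c)=V(N)-\sum_ic_ix_i$. This equals $F(c)+f$ under a solo plan and $F(c)$ otherwise. For all reports $b$ and every contributor $\ell$,
$$F(b)\ge S(b_\ell)-2f.\tag{8}$$
This is immediate if $S(b_\ell)=0$. Otherwise use the solo plan $(\ell,N^\star(b_\ell))$, whose expected audit cost is at most $q\overline c=f$.

Thus $W(M,c)\ge\mathrm{OPT}-2f\ge\mathrm{OPT}-\varepsilon$. If $N^{\rm OPT}\ge2$, the pair plan of that size on the cheapest and second-cheapest contributors has score $\mathrm{OPT}-(c_{(2)}-c_{(1)})$. This gives the other bound.

**(IRB):** Expected prices do not depend on $\mu$. By line 5 it suffices to show $\mathbb E\sum_i\pi_i\le V(N)$, or equivalently $\sum_iu_i\le W(M,c)$. The empty plan and the chosen plan are both available at reports $(\overline c,c_{-i})$. Hence (7) gives
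$$u_i\le F(c)\qquad\text{and}\qquad u_i\le(\overline c-c_i)x_i.$$
In particular, contributors outside the plan have utility zero.

Under a solo plan, $\sum_iu_i\le F(c)+q\overline c=W(M,c)$.

Now suppose a pair plan $(i,i',N)$ is chosen, and let $\gamma=\max\{c_i,c_{i'}\}$. Its score is at most $\mathrm{OPT}-(\gamma-c_{(1)})$, so (8) gives $\gamma\le c_{(1)}+2f$. Its score is also non-negative, so $c_{(1)}\le V(N)/N\le V(1)/\sqrt2$. Since $V(1)\ge21f$,
$$S(\gamma)\ge V(1)-\gamma\ge(1-2^{-1/2})V(1)-2f\ge4f.$$

Fix a cheapest contributor. At least one member of the pair is someone else. Raising that member's report to $\overline c$ leaves $F\ge\mathrm{OPT}-2f$, by (8). Raising the other member's report instead leaves $F\ge S(\gamma)-2f\ge2f$, by (8) applied to her partner. Hence
$$u_i+u_{i'}\le2F(c)-\mathrm{OPT}\le F(c)=W(M,c).\qquad∎$$

## C PROOF OF ICC

*Proof of Lemma 1.* Bound $u_i$ by its average under the prior of Appendix A. Condition on the reports, the broker's coins and $n_i$, which are jointly independent of $\mu$. The submission of $i$ depends on her $n_i$ samples and independent randomness, while $X_\ell$ consists of $N_\ell$ further samples. By (6), she passes with probability at most $\psi(Rh_{N_\ell}(n_i+\delta))$. Let $\delta\to0$ and use bounded convergence.

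If she is well-behaved, the difference between the two means is $\mathcal N(0,\sigma^2/h_{N_\ell}(N_i))$ for every $\mu$. This gives equality. ∎

*Proof of Lemma 2.* The function $\Gamma$ is concave, and $\Gamma(N)-\Gamma(N-1)=\overline c$. For $n<N$ we therefore have $\Gamma(N)-\Gamma(n)\ge\overline c(N-n)\ge c(N-n)$.

By (4) and the choice of $R$, we have $w-\Gamma(N-1)\ge(1+\kappa)(w-\Gamma(N))$. Rearranging gives $w-\Gamma(N)\le\overline c/\kappa=\underline c$. For $n>N$ it follows that $\Gamma(n)-\Gamma(N)\le\underline c\le c(n-N)$. ∎

*Proof of ICC in Theorem 4.* Let everyone except $i$ be well-behaved. There are finitely many plans, so Lemma 1 applies. Its bound is linear in the distribution of her report, so we may fix $b_i$. Write $b=(b_i,c_{-i})$.

Suppose her request $N_i$ is positive. Conditional on this request, she is tested with probability exactly $\alpha_i$, independently of $n_i$. The test term thus contributes $\mathbb E[\Gamma(n_i)-\Gamma(N_i)\mid N_i]$ to the bound of Lemma 1. By Lemma 2 this is at most $c_i\mathbb E[n_i-N_i\mid N_i]$. The same upper bound holds when $N_i=0$, since there is then no test. Therefore
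$$u_i\le(b_i-c_i)x_i+F(b)-F(\overline c,c_{-i}),$$
where $x_i$ belongs to the plan chosen at $b$. The first two terms sum to that plan's score at the true costs, which is at most $F(c)$. By (7), being well-behaved attains the resulting bound. ∎

## D PROOFS OF THE IMPOSSIBILITY RESULTS

Fix a cost vector and a contributor $i$, and let reports be truthful. Write $N_{-i}=\sum_{\ell\ne i}N_\ell$, $x=\mathbb EN_i$ and $y=\mathbb EN_{-i}$. The next lemma is the fabrication argument of [8], applied to random requests.

**Lemma 6.** *Under ICC, $y=0$ implies $x=0$.*

*Proof.* Let $i$ collect nothing and submit $N_i$ simulated draws from $\mathcal N(0,\sigma^2)$. No one else has data. So for every $\mu$, her payoff equals her well-behaved expected payment at $\mu=0$. Her well-behaved utility is at most that payment minus $c_ix$. ICC forces $x=0$. ∎

*Proof of Theorem 1.* Let $i$ be the cheapest contributor. If $y>0$, apply Lemma 5. If $y=0$, Lemma 6 shows that no data is collected, and the welfare is $0$. ∎

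*Proof of Theorem 2.* BB and IRB imply $\sum_iu_i\le W(M,c)$. With IRC, welfare is therefore non-negative. As requests are deterministic and $\overline c>B$, no contributor of cost $\overline c$ is asked for data.

Let $c^\dagger=\underline c+\frac23S(\underline c)$. Since $S(\underline c)>0$, we have $S(\underline c)\le B-\underline c$, so $c^\dagger\le B<\overline c$. Consider the cost vectors
$$(\underline c,c^\dagger,\overline c,\dots,\overline c)\qquad\text{and}\qquad(c^\dagger,\underline c,\overline c,\dots,\overline c).$$
Both have $\mathrm{OPT}-(c_{(2)}-c_{(1)})=\mathrm{OPT}/3$. Suppose data is collected at both. By Lemma 6, contributors 1 and 2 then each receive a request of at least one point at both.

At the vector $(\underline c,\underline c,\overline c,\dots,\overline c)$, either of them can report $c^\dagger$ and comply. By IRC for cost $c^\dagger$, this yields utility at least $c^\dagger-\underline c$. ICC then gives $W\ge u_1+u_2\ge\frac43S(\underline c)$, contradicting Lemma 5. So at one of the two vectors nothing is collected, and the welfare is $0$. ∎

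### D.1 Proof of Theorem 3

We first prove (1), assuming $y<\infty$. Contributor $i$ reports truthfully throughout.

**Step 1: Scripts.** A *script* $a=(a_r)_{r\in\mathbb N}$ lists a dataset to submit for each possible request $r$. Let $g(a,\mu)\in[-L,L]$ be the expected payment to $i$ when she follows $a$ and the others are well-behaved. Set
$$g^*=\inf_\mu\sup_ag(a,\mu).$$
For fixed $\mu$, well-behaved submission amounts to following a random script, namely the prefixes of an infinite i.i.d. sequence. That script is independent of the broker's coins and the others' data. Her well-behaved utility is therefore at most $g^*-c_ix$.

**Step 2: Collecting nothing.** For $\eta>0$, choose a script with $g(a,0)\ge g^*-\eta$. On the event $N_{-i}=0$, its payment does not depend on $\mu$. Since $\Pr(N_{-i}>0)\le y$, we get $g(a,\mu)\ge g^*-\eta-2Ly$ for all $\mu$. ICC gives $c_ix\le2Ly$, which proves (1) when $x\le2$. We may now assume $2<x<\infty$ and $y>0$.

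**Step 3: Curvature.** Let $\varphi_\mu$ be the joint density of $m\ge1$ samples, and let $\bar z$ be their mean. Then
$$\partial_\mu^2\varphi_\mu=\frac m{\sigma^2}\Big(\frac{m(\bar z-\mu)^2}{\sigma^2}-1\Big)\varphi_\mu .$$
Its $L^1$ norm is $(m/\sigma^2)\,\mathbb E|\xi^2-1|$, and $\mathbb E|\xi^2-1|=4/\sqrt{2\pi e}<1$. So, given the broker's coins, the expected payment from any script has second derivative in $\mu$ of absolute value at most $LN_{-i}/\sigma^2$.

Put $K=Ly/\sigma^2$. Averaging over the coins shows that, for every script $a$ and every $t\in\mathbb R$,
$$g_t(a,\mu):=g(a,\mu)+\tfrac K2(\mu-t)^2$$
is convex in $\mu$, and hence continuous.

**Step 4: A mixed script for each guess $t$.** We claim that for each $t$ there is a finitely supported distribution $\lambda_t$ on scripts such that
$$\mathbb E_{a\sim\lambda_t}[g(a,\mu)]\ge g^*-\eta-\tfrac K2(\mu-t)^2\qquad\text{for all }\mu.\tag{9}$$
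Outside the compact interval $I=\{\mu:\frac K2(\mu-t)^2\le2L\}$, every script satisfies (9).

For each $\mu\in I$, some script has $g_t(a,\mu)>g^*-\eta$. By continuity and compactness, a finite set of scripts suffices for all of $I$. We now use the minimax theorem [22]: max-min equals min-max for a continuous concave–convex function on a product of compact convex sets. Applying it to $\mathbb E_{a\sim\lambda}g_t(a,\mu)$, over mixtures $\lambda$ of this finite set and $\mu\in I$, gives (9).

**Step 5: Under-collecting.** Let $i$ collect $n\ge1$ points whatever her request. She rounds their mean to the nearest $t\in\eta\mathbb Z$ and follows a script drawn from $\lambda_t$. Only countably many scripts are involved, so this strategy is measurable. By (9), its utility is at least
$$g^*-\eta-\tfrac K2\big(\sigma/\sqrt n+\eta\big)^2-c_in.$$
Comparing with Step 1 and letting $\eta\to0$ gives $Ly\ge2c_in(x-n)$. Take $n$ to be an integer nearest to $x/2$. Then $Ly\ge c_i(x^2-1)/2\ge c_ix^2/4$, which proves (1).

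**Step 6: A hard instance.** Let $n_0=\lfloor B/(4\underline c)\rfloor\ge B/(8\underline c)$. Give every buyer the valuation $\mathbf 1\{e\le\sigma/\sqrt{n_0}\}$, so that $V(n)=B\psi(n/n_0)$. Let $i$ have cost $\underline c$ and everyone else cost $\overline c$. Then $\mathrm{OPT}\ge B\psi(1)-B/4\ge0.43B$.

Let $\Lambda=\mathrm{OPT}-W(M,c)$, and suppose $\Lambda\le B/64$. By Lemma 5 and Jensen's inequality,
$$0.4B\le W(M,c)\le0.8B\sqrt{(x+y)/n_0},$$
so $x+y\ge B/(32\underline c)$. Lemma 5 and $\kappa\ge2$ also give $\Lambda\ge\overline cy/2\ge\underline cy$. Hence $y\le B/(64\underline c)$ and $x\ge B/(64\underline c)$. By (1),
$$\Lambda\ge\frac{\overline c}2\cdot\frac{\underline c\,x^2}{4L}\ge\frac{\kappa B^2}{2^{15}L}.\qquad∎$$

## E WELFARE MAXIMIZATION WITH BOUNDED TRANSFERS

### E.1 Proof of Lemma 3

We first construct a test against the true mean, and then correct it for the auditor's noise.

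**Step 1: A noiseless test.** Let $s=\max\{V'(N),\underline c\}$. Then $0<Ns\le B<5B\chi(1)$. So there is $r\ge1/N$ with $5B\chi(rN)=Ns$. Define $G(n)=5B\psi(rn)$. Then
$$G'(N)=s,\qquad G(N)\ge5B\psi(1)>V(N).$$
Since $G'$ decreases strictly to $0$, there is a unique $n_0\ge N$ with $G'(n_0)=\underline c$. Let $n_*=\lceil n_0\rceil\le2n_0$. We claim that
$$D(n):=[V(n)-V(N)]-[G(n)-G(N)]\ge0\qquad\text{on }[0,n_*].\tag{10}$$

By (5), the ratio
$$Q(n):=\frac{V'(n)}{G'(n)}=\frac1{5B}\int_{(0,\infty)}\sqrt{\rho/r}\;e^{-(\rho-r)n/2}\,\nu(d\rho)$$
is convex on $(0,\infty)$. Also $Q(N)\le1$, so $\{Q\le1\}$ is an interval containing $N$. As $D'=G'\cdot(Q-1)$, on $(0,N]$ the function $D$ is first non-decreasing and then non-increasing, with either part possibly empty. Moreover,
$$D(0+)\ge D(0)=G(N)-V(N)>0=D(N).$$
Thus $D\ge0$ on $[0,N]$, and $Q(n_1)<1$ for some $n_1<N$.

If $Q(N)=1$, convexity now forces $Q\ge1$ on $[N,\infty)$, so $D\ge0$ there too. If $Q(N)<1$, then $s=\underline c$ and $n_*=N$. This proves (10) in both cases.

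**Step 2: Correcting for noise.** Put $\beta=n_*/m$ and $R=r(1+\beta)^2$. Choose $w$ so that $\Gamma'(N)=G'(N)$. Since $h_m'(n)=(1+n/m)^{-2}$, differentiation gives
$$\frac{\Gamma'(n)}{G'(n)}=\frac{w(1+\beta)}{5B}\Big(1+\frac nm\Big)^{-3/2}\exp\Big(\frac{rn-Rh_m(n)}2\Big).\tag{11}$$
On $(0,n_*]$ we have $Rh_m'\ge r$, so this ratio is decreasing there. It equals $1$ at $N$. Integrating from $N$ in either direction and using (10),
$$\Gamma(n)-\Gamma(N)\le G(n)-G(N)\le V(n)-V(N)\qquad(0\le n\le n_*).$$
For integers $n\le n_*$, the left side of the inequality in the lemma is therefore at most $V(n)-cn\le S(c)$.

For $n\ge n_*$, concavity gives $\Gamma'(n)\le\Gamma'(n_*)\le G'(n_*)\le\underline c\le c$. So $\Gamma(n)-cn$ is non-increasing beyond the integer $n_*$, and the inequality holds for all $n\in\mathbb N$.

**Step 3: The weight.** Let $x_0=rn_0$. The definition of $n_0$ says that $\underline c\,n_0=5B\chi(x_0)$. Hence
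$$Nx_0^2\le n_0x_0^2=\frac{5B\,x_0^2\chi(x_0)}{\underline c}\le\frac{10B}{\underline c}.$$
It follows that
$$rNn_*\le2Nx_0\le2\sqrt{10NB/\underline c}\le m.$$
Thus $rN\beta\le1$, and $\beta\le1$ because $rN\ge1$. Consequently $Rh_m(N)-rN\le rN(2\beta+\beta^2)\le3$. Evaluating (11) at $N$ and using $N/m\le\beta$ yields
$$w\le5B(1+\beta)^{1/2}e^{3/2}\le5\sqrt2\,e^{3/2}B<32B.\qquad∎$$

### E.2 Proof of Lemma 4

Let $z=\sqrt{NB/\underline c}$, so that $1\le N\le z$. For real $m\in(0,7z+1]$ we have $m+N\le9z$. Since $\psi'$ is decreasing,
$$\frac{d}{dm}H\psi\Big(\frac m{m+N}\Big)\ge\frac{H\psi'(1)N}{81z^2}\ge\frac{340\cdot0.24}{81}\,\overline c>\overline c.$$
The objective is therefore strictly increasing on $[0,7z+1]$. Every integer maximizer is at least $\lfloor7z+1\rfloor\ge7z$. ∎

### E.3 Proof of Theorem 5

Whenever there is a supplier, $S(b_i)\ge f>0$, so $1\le N\le B/\underline c$. Lemma 4 then supplies the hypothesis of Lemma 3, and the mechanism is well defined.

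**(BB):** The buyers' shares sum to one whenever there is a supplier. Otherwise there are no transfers.

**Boundedness:** If $i$ is the supplier when $A=\varnothing$, then she is the supplier exactly when $A\ne i$. In this case $\alpha=q(k-1)/(k-q)\ge q/2$. For any other supplier, $\alpha=1$. Also $0\le\tau\le S(b_i)\le V(N)\le B$. Hence
$$\sum_\ell|\pi_\ell|\le B+64B/q+H\le65B/q+H,$$
which bounds every payment and every price.

**(ICC) and (IRC):** Let everyone except $i$ be well-behaved. As in Appendix C, we may fix her report $b_i$. We split the bound of Lemma 1 according to whether $A=i$. The probability of that event does not depend on $b_i$.

On $\{A=i\}$, the supplier and $N$ do not depend on $b_i$ either. If there is a supplier, the conditional contribution is at most
$$\max_{m\in\mathbb N}\Big\{H\psi\Big(\frac m{m+N}\Big)-c_im\Big\}\ \ge\ 0.$$
If there is none, it is at most $0$. Being well-behaved attains the bound in both cases.

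On $\{A\ne i\}$, define $\tau=\max(\{f\}\cup\{S(c_\ell):\ell\ne i,A\})$, which does not depend on $b_i$. Let $E$ be the event that $i$ is the supplier. When $A\ne i$ and $E$ fails, her payoff is at most $0$.

Suppose $\Pr(E)>0$. Her request equals $N=N^\star(b_i)$ throughout $E$, so $n_i$ is independent of $A$ given $E$. Write $\Gamma_A$ for the function of Lemma 3 used with auditor $A$. By the definition of $\alpha$, the contribution conditional on $E$ is
$$\mathbb E\big[V(N)+\Gamma_A(n_i)-\Gamma_A(N)-c_in_i\ \big|\ E,\,A\ne\varnothing\big]-\mathbb E[\tau\mid E].$$
By Lemma 3 this is at most $S(c_i)-\mathbb E[\tau\mid E]$. So the total contribution of $\{A\ne i\}$ is at most
$$\mathbb E\big[\mathbf 1\{A\ne i\}\max\{S(c_i)-\tau,\,0\}\big].\tag{12}$$

A well-behaved supplier has expected payoff $S(c_i)-\tau$ for each value of $A$. Since $S$ is non-increasing, a truthful contributor other than $A$ has $S(c_i)\ge\tau$ when she is the supplier, and $S(c_i)\le\tau$ when she is not. Being well-behaved therefore attains (12) as well. This proves ICC. Both contributions are non-negative, which proves IRC.

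**(IRB):** Let everyone be well-behaved. If there is a supplier for some value of $A$, then there is one for $A=\varnothing$. Hence $\Pr(N>0,\,A\ne\varnothing)\le q\Pr(N>0)$. The supplier's test term has mean zero, $\tau\ge f$, and the auditor receives at most $H$. Since $f=qH$, for every $\mu$ we get
$$\mathbb E\sum_\ell\pi_\ell\le\mathbb E[V(N)]-f\Pr(N>0)+H\Pr(N>0,\,A\ne\varnothing)\le\mathbb E[V(N)].$$
Thus $\mathbb E[p_j]\le\mathbb E[v_j(N)]=v_j^{\rm B}$.

**Efficiency:** If $\mathrm{OPT}<f$, there is no trade and the loss is less than $qH$. Otherwise the welfare given $A=\varnothing$ is $\mathrm{OPT}$. Given any other value of $A$, the buyers' value covers the supplier's cost. The auditor's cost is at most $H$, because her request does at least as well as $m=0$ in Lemma 4. Therefore
$$W(M,c)\ge(1-q)\,\mathrm{OPT}-qH\ge\mathrm{OPT}-q(B+H).$$

Finally, if $L\le45000\kappa B$, use the mechanism that never trades, whose loss is at most $B$. Otherwise take $q=130B/L$. Then $65B/q+H\le L$, and the loss is at most $130\cdot341\,\kappa B^2/L\le45000\,\kappa B^2/L$. ∎
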